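# Flexibility of LEG kernels on one dimension: a short time-domain proof

Claude

*Autonomous unpublished manuscript*

In this note we give an elementary proof of a theorem of Loper, Blei, Cunningham and Paninski [1, Theorem 2]: Latent Exponentially Generated (LEG) kernels uniformly approximate every continuous, Lebesgue-integrable stationary kernel $\Sigma:\mathbb{R}\to\mathbb{R}^{n\times n}$. The approximation is explicit. For a small step $h$ and a long window $mh$, it is

$$C(\tau)=e^{-\tau/h}\sum_{k=0}^{m-1}\frac{(\tau/h)^k}{k!}\Big(1-\frac km\Big)\Sigma(kh),\qquad \tau\ge 0. \tag{1}$$

One matrix factorization shows that (1) is a LEG kernel, and the variance of the Poisson distribution shows that it is close to $\Sigma$. No Fourier analysis is used.

- Section 1 fixes notation and checks that continuous integrable kernels vanish at infinity. Readers who know this may skip it.
- Section 2 contains the proof, which uses no result from [1]. It ends by comparing the argument with earlier ones.
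- Section 3 gives some extensions, none of which is needed for the main theorem. In particular, we recover the stronger statement in the later version [2] of the paper, where the approximating process has any prescribed number of derivatives.

## 1 Background on stationary kernels

We write $\|v\|$ for the Euclidean norm of a vector and $|M|$ for the operator norm of a real matrix. Separating real and imaginary parts shows that $\|Mv\|\le |M|\,\|v\|$ also holds for complex $v$. We write $a_+=\max(a,0)$.

**Definition.** A function $\Sigma:\mathbb{R}\to\mathbb{R}^{n\times n}$ is a positive-definite stationary kernel, or simply a **kernel**, if $\Sigma(t-s)=\mathbb{E}[x(t)x(s)^\top]$ for some zero-mean Gaussian Process $x:\mathbb{R}\to\mathbb{R}^n$.

Each block matrix $[\Sigma(t_i-t_j)]_{i,j}$ is then a covariance matrix, so it is symmetric and nonnegative-definite. Since $\Sigma(-\tau)=\Sigma(\tau)^\top$, two kernels need only be compared on $\tau\ge0$.

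The next fact is standard. Its second half is usually called Barbalat's lemma.

**Proposition 1** (Integrable kernels vanish at infinity)**.** *A continuous kernel $\Sigma$ is bounded and uniformly continuous. If also $\int_0^\infty|\Sigma(\tau)|\,d\tau<\infty$, then $\Sigma(\tau)\to0$ as $\tau\to\infty$.*

*Proof.* The Cauchy–Schwarz inequality gives $|\Sigma(\tau)|\le\operatorname{tr}\Sigma(0)$ and

$$|\Sigma(\tau+s)-\Sigma(\tau)|^2=\big|\mathbb{E}[(x(\tau+s)-x(\tau))\,x(0)^\top]\big|^2\le 2\operatorname{tr}\big(\Sigma(0)-\Sigma(s)\big)\operatorname{tr}\Sigma(0).$$

The right side does not depend on $\tau$ and tends to $0$ with $s$, which gives uniform continuity. So for each $\eta>0$ there is a $\delta>0$ with

$$|\Sigma(\tau)|\le\eta+\frac1\delta\int_\tau^{\tau+\delta}|\Sigma(t)|\,dt\qquad\text{for all }\tau.$$

If $\Sigma$ is integrable, the last term tends to $0$ as $\tau\to\infty$. □

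## 2 Approximation with LEG kernels

### 2.1 The LEG family

**Definition** (from [1])**.** Let $N,R\in\mathbb{R}^{\ell\times\ell}$, $B\in\mathbb{R}^{n\times\ell}$ and $\Lambda\in\mathbb{R}^{n\times n}$. The **LEG kernel** of rank $\ell$ with these parameters is

$$C_{\mathrm{LEG}}(\tau;N,R,B,\Lambda)=B\exp\Big(-\frac\tau2\big(NN^\top+R-R^\top\big)\Big)B^\top+\delta_{\tau=0}\Lambda\Lambda^\top,\qquad\tau\ge0,$$

extended to $\tau<0$ by transposition.

We always take $\Lambda=0$, and we use the definition only through the following observation.

**Lemma 1.** *If $A\in\mathbb{R}^{\ell\times\ell}$ satisfies $v^\top Av\le0$ for all $v\in\mathbb{R}^\ell$, then $Be^{\tau A}B^\top$ $(\tau\ge0)$ is a LEG kernel for every $B\in\mathbb{R}^{n\times\ell}$.*

*Proof.* Take $N=(-A-A^\top)^{1/2}$ and $R=-A$. Then $NN^\top+R-R^\top=-2A$. □

### 2.2 LEG kernels from sampled covariances

The construction joins two classical devices. The first is that summing a Toeplitz matrix along its diagonals produces Fejér's triangular weights, as in the usual proof of Herglotz's theorem [3, Section 4.3]. The second is that $e^{t(S-I)}$ is a Poisson average of the powers of $S$, as in Hille's exponential formula for semigroups (see [4]).

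**Lemma 2** (Poisson averages are LEG kernels)**.** *Let $\Sigma$ be a kernel, let $L>0$, and let $h=L/m$ for a positive integer $m$. For $t\ge0$ put $f(t)=(1-t/L)_+\,\Sigma(t)$. Then*

$$C(\tau)=\mathbb{E}[f(hX)],\qquad X\sim\mathrm{Poisson}(\tau/h),$$

*which is the function (1), is a LEG kernel.*

*Proof.* Let $V_1,\dots,V_m\in\mathbb{R}^{n\times nm}$ be the block rows of the symmetric square root of the covariance matrix $[\Sigma((i-j)h)]_{i,j=1}^m$. Thus $V_iV_j^\top=\Sigma((i-j)h)$. Put

$$B=\frac1{\sqrt m}\begin{pmatrix}V_1&V_2&\cdots&V_m\end{pmatrix},\qquad S=\begin{pmatrix}0&&&\\ I&0&&\\ &\ddots&\ddots&\\ &&I&0\end{pmatrix},$$

where $S$ has $m\times m$ blocks, each of size $nm\times nm$. Multiplying $B$ on the right by $S$ moves its blocks one place to the left and inserts a zero block at the end. So for every $k\ge0$,

$$BS^kB^\top=\frac1m\sum_{j=1}^{m-k}V_{j+k}V_j^\top=\Big(1-\frac km\Big)_+\Sigma(kh)=f(kh).$$

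Since $|S|\le1$, the matrix $A=(S-I)/h$ satisfies $v^\top Av\le0$ for all $v$. Lemma 1 now shows that

$$Be^{\tau A}B^\top=e^{-\tau/h}\sum_{k\ge0}\frac{(\tau/h)^k}{k!}\,BS^kB^\top=\mathbb{E}[f(hX)]$$

is a LEG kernel. □

### 2.3 Flexibility of LEG kernels

The map $f\mapsto\mathbb{E}[f(hX)]$ is the Szász–Mirakyan operator [5], the half-line analogue of the Bernstein polynomials. Its uniform convergence is known to be governed by the function $s\mapsto f(s^2)$; see Totik [6]. Step 2 below proves the case we need, by the usual Bernstein–Korovkin argument in that variable.

**Theorem 1** (Flexibility of LEG kernels)**.** *Let $\Sigma:\mathbb{R}\to\mathbb{R}^{n\times n}$ be a continuous kernel which is Lebesgue-integrable or, more generally, tends to $0$ at infinity. For every $\varepsilon>0$ there is a LEG kernel $C$ with $\sup_{\tau\in\mathbb{R}}|C(\tau)-\Sigma(\tau)|<\varepsilon$. In particular,*

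$$\|C(\tau)z-\Sigma(\tau)z\|<\varepsilon\|z\|\qquad\text{for all }\tau\in\mathbb{R}\text{ and all nonzero }z\in\mathbb{C}^n.$$

*Proof.* By Proposition 1, $\Sigma$ is bounded and tends to $0$ at infinity. Let $f$ and $C$ be as in Lemma 2. We choose $L$ first and then $m$.

1. *Choosing the window.* For $\tau\ge0$ we have $|f(\tau)-\Sigma(\tau)|=\min(1,\tau/L)\,|\Sigma(\tau)|$. Pick $T>0$ with $|\Sigma|\le\varepsilon/3$ on $[T,\infty)$, and then $L$ with $(T/L)\sup|\Sigma|\le\varepsilon/3$. Then $|f-\Sigma|\le\varepsilon/3$ on $[0,\infty)$.

2. *Choosing the step.* The function $s\mapsto f(s^2)$ is continuous with compact support, hence uniformly continuous. Pick $\delta>0$ such that $|f(t)-f(\tau)|\le\varepsilon/3$ whenever $|\sqrt t-\sqrt\tau|\le\delta$, and let $K=2\sup|f|/\delta^2$. For all $t\ge0$ and $\tau>0$,

$$|f(t)-f(\tau)|\le\frac\varepsilon3+K\big(\sqrt t-\sqrt\tau\big)^2\le\frac\varepsilon3+K\,\frac{(t-\tau)^2}{\tau}.$$

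   Put $t=hX$ and take expectations. Since $hX$ has mean $\tau$ and variance $h\tau$,

$$|C(\tau)-f(\tau)|\le\frac\varepsilon3+Kh.$$

   This also holds at $\tau=0$, where $C(0)=f(0)$.

The two steps give $\sup|C-\Sigma|\le2\varepsilon/3+KL/m$, which is less than $\varepsilon$ for large $m$. □

### 2.4 Connections to earlier proofs

The closest earlier work is the original proof [1], which passes through the Spectral Mixture kernels of Wilson and Adams [7]. It has three parts.

- The matrix-valued Bochner theorem supplies a spectral density for $\Sigma$, which is diagonalized at each frequency.
- That density is approximated in $L^1$ by a random kernel density estimate. This takes the Lebesgue differentiation theorem, Hoeffding's inequality, the Borel–Cantelli lemma, the law of large numbers and Glick's form of Scheffé's lemma.
- The complex mixture is made real, and its terms are matched with LEG kernels by computer algebra.

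The later version [2] does the third part by hand and keeps the first two. Here the first and third parts are replaced by Lemma 2, and the second by a variance bound.

One could shorten the spectral proof by discretizing the spectrum deterministically. Simpson et al. [8] do this for multi-output kernels, though their approximants are band-limited rather than LEG. That route still rests on the matrix-valued Bochner theorem, whose classical proof begins with triangular averaging and then needs Fourier transforms and a limit of measures. Lemma 2 uses only the averaging step, applied to one finite matrix.

Dowling, Sokół and Park [9] prove a related density theorem for scalar state-space kernels in the $L^2$ norm. The nearest analogue of (1) that we know is the approximation of probability densities by Erlang mixtures, where Szász–Mirakyan-type operators also appear [10]. There the property to be preserved is pointwise positivity, whereas here it is positive-definiteness.

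The individual tools above are classical. What we add is their combination in Lemma 2 and the resulting proof of Theorem 1, which we have not found elsewhere.

## 3 Extensions

Two refinements need almost no further work.

- *Weaker hypotheses.* The authors of [1] conjecture that their hypotheses can be relaxed. Theorem 1 confirms this for integrability. For example, it covers $\sin(\tau)/\tau$, and $(1+\tau^2)^{-\alpha}$ for every $\alpha>0$. Conversely, the kernels (1) are continuous and vanish at infinity, and uniform limits keep both properties. So the uniform limits of kernels of the form (1) are exactly the continuous kernels vanishing at infinity. We make no claim about approximating discontinuous or non-decaying targets by other LEG kernels.

- *Lower rank.* Lemma 2 uses rank $nm^2$, but rank at most $nm$ suffices. Assume $\Sigma\neq0$. The columns of $B^\top,SB^\top,\dots,S^{m-1}B^\top$ span a space of dimension at most $nm$, which is $S$-invariant because $S^m=0$. Let the columns of $Q$ be an orthonormal basis of this space. Replacing $(B,S)$ by $(BQ,Q^\top SQ)$ preserves every $BS^kB^\top$ and the bound $|S|\le1$.

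A third refinement takes a separate argument.

### 3.1 Differentiable approximations

Theorem 3 of [2] also requires the approximating process to be $\xi$ times differentiable. We obtain this by passing the process from Section 2 through $\xi$ fast low-pass filters.

We use one textbook fact about linear stochastic differential equations [11, Chapter 6]. Suppose every eigenvalue of $H$ has negative real part, and let $w$ be a standard Brownian motion. Then $du=Hu\,dt+M\,dw$ has a stationary zero-mean Gaussian solution with continuous paths. Its kernel is $e^{\tau H}P$ for $\tau\ge0$, where $P$ is the unique solution of

$$HP+PH^\top+MM^\top=0. \tag{2}$$

**Theorem 2.** *For every positive integer $\xi$, the LEG kernel in Theorem 1 can be taken to be the kernel of a process with $\xi$ times continuously differentiable paths.*

*Proof.* Let $C(\tau)=Be^{\tau A}B^\top$ be the kernel built in Theorem 1, and let $N=(-A-A^\top)^{1/2}$. For $\lambda>0$ consider

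$$dz=Az\,dt+N\,dw,\qquad y_0=Bz,\qquad y_j'=\lambda(y_{j-1}-y_j)\quad(1\le j\le\xi).$$

This is an equation $du=Hu\,dt+M\,dw$ for $u=(z,y_1,\dots,y_\xi)$. The matrix $H$ is block-triangular and $S$ is nilpotent, so the eigenvalues of $H$ are $-1/h$ and $-\lambda$. Let $u$ be the stationary solution. Since $A+A^\top+NN^\top=0$, the process $z$ has kernel $e^{\tau A}$, and $y_0$ has kernel $C$. By induction, $y_j$ has $j$ continuous derivatives. We check two things about the kernel $C_\xi$ of $y_\xi$.

1. *It is close to $\Sigma$.* Variation of constants and stationarity give

$$y_j(t)=\int_0^\infty e^{-s}\,y_{j-1}(t-s/\lambda)\,ds.$$

   Hence $C_\xi(\tau)=\mathbb{E}[C(\tau+W/\lambda)]$, where $W$ is the difference of two independent $\mathrm{Gamma}(\xi,1)$ variables. By Proposition 1, $C$ is bounded and uniformly continuous, so $C_\xi\to C$ uniformly as $\lambda\to\infty$. For large $\lambda$ we therefore have $\sup|C_\xi-\Sigma|<\varepsilon$.

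2. *It is a LEG kernel.* We normalize the state covariance, an idea taken from [2, Lemma 2]. Write $P=FF^\top$, where $F$ has linearly independent columns. Let $F^+$ be a left inverse of $F$, and put $\bar A=F^+HF$. Multiplying (2) by $F^+$ on the left and $(F^+)^\top$ on the right gives

$$\bar A+\bar A^\top=-(F^+M)(F^+M)^\top,$$

   so $\bar A$ satisfies the hypothesis of Lemma 1.

   Almost surely $u(\tau)$ lies in the range of $F$. Hence so do the columns of $\mathbb{E}[u(\tau)u(0)^\top](F^+)^\top=e^{\tau H}F$. Differentiating at $\tau=0$ shows the same for $HF$, which gives $HF=FF^+HF=F\bar A$. Therefore $e^{\tau H}P=Fe^{\tau\bar A}F^\top$. If $D$ is the matrix which selects $y_\xi$ from $u$, then

$$C_\xi(\tau)=(DF)\,e^{\tau\bar A}\,(DF)^\top,\qquad\tau\ge0,$$

   and this is a LEG kernel by Lemma 1. □
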